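\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{setspace}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Exact Minimax Regret of Perimeter Surveillance\\ Against Adaptive Intruders}
\author{Claude}
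\date{Autonomous unpublished manuscript}
\maketitle

\onehalfspacing

\begin{abstract}
We study the allocation of searchers to $K$ cells along a line when intruders adapt to past deployments and only detected intrusions are observed. Searchers may be redeployed between events, and the campaign lasts for at most $N$ detections. We determine the minimax regret exactly, for every $N$ and every finite set of detection probability vectors. It is given by the value of a deterministic game with $N$ moves, and a policy based on importance weighting attains it. For one searcher who divides her effort among the cells, the minimax regret is the largest zero of the Laguerre-type polynomial $(1-d/dz)^Nz^K$, minus $N$. The optimal policy is explicit and does not need the detection probabilities. The same formula solves the adversarial $K$-armed bandit with binary rewards played until the $N$th success. With $U$ identical searchers the value lies between the $U$th largest zero and the largest, so the regret is $K+(2-o(1))\sqrt{KN}$ whenever $U=o(\min(K,N))$. For arbitrary searchers it never exceeds $2K+\sqrt{8KN}$.
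\end{abstract}

\section{Introduction} \label{sec::intro}

A fishery patrol, a border force and a team of wildlife rangers all spread limited attention along a line, and all learn about the traffic only from the crossings they happen to catch. In such tasks the traffic also watches the searchers. A route on which someone has just been caught may be abandoned, and activity may pause until attention has moved elsewhere.

\citet{Grant2020} gave a model of the learning problem. A \emph{controller} assigns \emph{searchers} to disjoint intervals of cells, and the assignment fixes the probability of detecting an event in each cell. Missed events leave no trace, a mechanism they call \emph{filtered feedback}. For events arriving at constant rates they proved upper and lower bounds on regret which have the same order in the horizon but different coefficients. They ended by proposing the non-stochastic and game-theoretic versions for further work.

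In this paper we solve a game-theoretic version with no gap between the bounds. The solution rests on two modelling choices. We let the controller redeploy between events, and we measure the length of a campaign by the number $N$ of detections. A quota of this kind is natural when each interception has to be processed. It also gives a measure of length which does not depend on how fast the intruders choose to arrive.

Two facts then settle the problem. The first is that intruders can wait. A long silence uses none of the quota, and it exhausts any advantage that a policy might draw from the passage of time. This reduces a game with hidden information and unboundedly many rounds to a deterministic game with $N$ moves. The second is that, for a single searcher, this game conserves a polynomial on average, whatever the controller does. Its value is the largest zero of that polynomial. With two cells, for example, the minimax regret is exactly $\sqrt N$ for every $N$.

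\subsection{Related Literature} \label{subsec::related}

The work of \citet{Grant2020} was extended to a continuum by \citet{Grant2019} and \citet{GrantSzechtman2021}, still with stationary arrivals. Our problem belongs to the family of adversarial bandits introduced by \citet{Auer2002}, whose importance-weighted estimator we use. For $K$ arms and $n$ rounds, \citet{Audibert2010} showed that the minimax regret has order $\sqrt{Kn}$, and \citet{Audibert2014} treated combinatorial action sets. The upper bound was sharpened to $\sqrt{2Kn}$ by \citet{Lattimore2019}; see also \citet{Zimmert2019}. Bounds which scale with the total gain or loss, as ours do, are known as first-order bounds. For combinatorial action sets they were obtained by \citet{Neu2015} and \citet{Wei2018}. Those bounds carry logarithmic factors, but they allow many events between redeployments.

Exact minimax solutions are known for some games in which the learner sees everything. \citet{Cover1965} solved prediction with two experts, and \citet{Gravin2016} solved three experts with a geometric horizon. The closest in spirit to our result is that of \citet{Abernethy2008}, who solved the game with any number of experts when play ends at a loss budget. With partial information, \citet{Lattimore2021} relate mirror descent to the information ratio, and \citet{Bayraktar2022} derive asymptotic upper and lower bounds from a partial differential equation. We know of no earlier exact, non-asymptotic solution of an adversarial bandit game with an arbitrary number of arms.

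Our algebraic tools come from another field. \citet{Batson2012} observed that averaging rank-one updates of a matrix applies the operator $1-d/dz$ to its characteristic polynomial, and that iterating this gives Laguerre polynomials. \citet{Marcus2015,Marcus2022} developed the method of interlacing families from this observation. Lemma \ref{lem::rankone} and the sign argument in Proposition \ref{prop::poly}(c) are standard parts of that method, and we prove them for completeness. \citet{AllenZhu2015} identified the barrier function of Batson et al.\ with a square-root regulariser from online learning. What is new here is that the Laguerre zero is the exact value of a bandit game, over all policies. In proving this we describe a policy by its vector of guarantees, an idea that goes back to \citet{Blackwell1956}.

\subsection{Key Contributions}

The main results are as follows:
\begin{itemize}
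\item An exact formula for the minimax regret and an optimal policy, for every finite action set and every quota (Theorem \ref{thm::exact});
\item An explicit bound of $2K+\sqrt{8KN}$ for every action set, with no dependence on the arrival rates or on the smallest detection probability (Theorem \ref{thm::general});
\item A closed-form solution for one searcher, and an asymptotically sharp solution for $U$ identical searchers, both attained without knowing the baseline detection probabilities (Theorem \ref{thm::laguerre});
\item Exact solutions for the binary adversarial bandit with a quota of successes, including all achievable trade-offs between arms, and for a steerable sensor array (Corollaries \ref{cor::bandit} and \ref{cor::array}).
\end{itemize}

\subsection{Paper Outline}

Section \ref{sec::model} sets out the game. Section \ref{sec::perfect} introduces the deterministic problem and solves it for one searcher. In Section \ref{sec::sequential} we prove that it has the same value as the sequential problem, and then treat known and unknown detection probabilities in turn. Section \ref{sec::numerics} lists some values and Section \ref{sec::discussion} discusses what remains open. The lemmas are proved in the appendices.

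\section{The Model} \label{sec::model}

Write $[K]=\{1,\dots,K\}$ for the set of cells, $\be_k$ for the $k$th unit vector and $\one$ for the vector of ones. An allocation of searchers matters only through the probability of detection that it gives to each cell. We therefore identify the actions with a finite set $\cG\subset[0,1]^K$. Let $\cP$ be its convex hull, and let $\cP_+$ be the set of points of $\cP$ with all coordinates positive. We assume that every cell can be searched, so that $\cP_+$ is not empty.

We consider two cases, which correspond to those of \citet{Grant2020}:
\begin{enumerate}
\item[(I)] The set $\cG$ is arbitrary and known. This covers any number of heterogeneous searchers, with any dependence of detection on the interval assigned.
\item[(II)] There are $U\le K$ identical searchers, each of whom is idle or is assigned an interval, the intervals being disjoint. A searcher with $l$ cells detects an event in her cell $k$ with probability $\omega_k\phi(l)$. The baseline probabilities $\omega_k\in(0,1]$ are unknown. The scaling function satisfies $\phi(1)=1$ and $0\le\phi(l)\le 1/l$. The main example is $\phi(l)=1/l$, where a searcher divides her effort evenly.
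\end{enumerate}

Rounds are short enough to contain at most one event. Fix a quota $N\ge1$ and a rate bound $\lambda_{max}\in(0,1]$. Round $t=1,2,\dots$ proceeds as follows:
\begin{enumerate}
\item Both sides know the history $\mathbf{H}_t=(\bg_1,Y_1,\dots,\bg_{t-1},Y_{t-1})$.
\item The intruders choose rates $\bs\lambda_t\in[0,\lambda_{max}]^K$ with $\sum_k\lambda_{kt}\le1$. At the same time the controller draws an action $\bg_t$.
\item An event occurs in cell $k$ with probability $\lambda_{kt}$, and it is then detected with probability $g_{kt}$.
\item The controller observes $Y_t=k$ if an event is detected in cell $k$, and $Y_t=0$ otherwise.
\end{enumerate}
Play ends at the round $\tau$ of the $N$th detection, with $\tau=\infty$ if there is none.

A \emph{policy} $\pi$ maps each history to a finitely supported distribution on $\cP$. Allowing points of $\cP\setminus\cG$ only strengthens our lower bounds, since the policies we construct randomise over $\cG$. An \emph{adversary} $\chi$ maps each history to a rate vector, and chooses zero rates after some finite round which is not disclosed to the controller. The regret relative to $\bg\in\cG$ and the \emph{minimax regret} are
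\begin{equation*}
Reg_N(\pi,\chi,\bg)=\E\bigg(\sum_{t\le\tau}(\bg-\bg_t)\cdot\bs\lambda_t\bigg),
\qquad
R_N=\inf_\pi\,\sup_\chi\,\max_{\bg\in\cG}Reg_N(\pi,\chi,\bg).
\end{equation*}
The regret is the expected number of the events that $\bg$ would have detected, less the expected number that the controller detects.

\begin{remark}
This is the usual pseudo-regret, in which the maximum over actions lies outside the expectation. Our upper bounds use only that $\bs\lambda_t$ and $\bg_t$ are independent given the past. They therefore also hold if the adversary randomises, or knows which events were missed.
\end{remark}

\section{The Perfect Information Problem} \label{sec::perfect}

Consider the following game, which involves neither chance nor concealment. The position is a vector of \emph{scores} $\bS\in\R^K$. In each move the controller announces $\by\in\cP_+$, an opponent picks a cell $k$, and $S_k$ increases by $1/y_k$. After the last move the controller pays $\max_{\bg}\bg\cdot\bS$. The value with $n$ moves remaining is
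\begin{equation} \label{eq::V}
V_0(\bS)=\max_{\bg\in\cG}\bg\cdot\bS,
\qquad
V_n(\bS)=\inf_{\by\in\cP_+}\max_{k\in[K]}V_{n-1}\Big(\bS+\frac{\be_k}{y_k}\Big).
\end{equation}
The function $V_0$ is the value of the integer program of \citet{Grant2020}.

We shall also need the same game with one score per action. Let $\bc_k=(g_k)_{\bg\in\cG}$, and for $\mathbf{s}\in\R^{\cG}$ put
\begin{equation} \label{eq::F}
F_0(\mathbf{s})=\max_{\bg\in\cG}s_{\bg},
\qquad
F_n(\mathbf{s})=\inf_{\by\in\cP_+}\max_{k\in[K]}F_{n-1}\Big(\mathbf{s}+\frac{\bc_k}{y_k}\Big).
\end{equation}
By induction, $V_n(\bS)=F_n\big((\bg\cdot\bS)_{\bg\in\cG}\big)$. The next lemma is proved in Appendix \ref{app::basic}.

\begin{lemma} \label{lem::basic}
Each $F_n$ is finite, convex and nondecreasing in every coordinate, and satisfies $F_n(\mathbf{s}+a\one)=F_n(\mathbf{s})+a$ for $a\in\R$. The infima in (\ref{eq::V}) and (\ref{eq::F}) are attained. If $n\ge1$ and $\bS\ge\mathbf 0$, then $V_n(\bS)\ge V_{n-1}(\bS)+1$.
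\end{lemma}

We now solve the game for $\cG=\{\be_1,\dots,\be_K\}$. For a Hermitian matrix $A$ define
\begin{equation*}
p_n(z;A)=\Big(1-\frac{d}{dz}\Big)^n\det(zI-A).
\end{equation*}
We write $p_n(z;\bS)$ when $A$ is the diagonal matrix with entries $\bS$. The facts we need about these polynomials are proved in Appendix \ref{app::rankone}.

\begin{lemma} \label{lem::rankone}
Let $A$ be a $K\times K$ Hermitian matrix, $v\in\mathbb{C}^K$ and $n\ge0$. The monic polynomial $f=p_n(\cdot;A)$ has only real zeros $r_1\ge\dots\ge r_K$. Moreover
\begin{equation*}
p_n(z;A+s\,vv^*)=f(z)-s\,q(z),
\qquad\text{where}\quad
q(z)=\Big(1-\frac{d}{dz}\Big)^n v^*\mathrm{adj}(zI-A)\,v,
\end{equation*}
and $q(z)/f(z)=\sum_i a_i/(z-r_i)$ for some $a_i\ge0$ with $\sum_ia_i=\|v\|^2$. Finally, for any $b_i\ge0$, the polynomial $f(z)\big(1-\sum_ib_i/(z-r_i)\big)$ has only real zeros, and its $j$th largest zero lies in $[r_j,r_{j-1}]$, where $r_0=\infty$.
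\end{lemma}

Let $\zeta_j(n,\bS)$ be the $j$th largest zero of $p_n(\cdot;\bS)$, counted with multiplicity. In particular $\zeta_j(0,\bS)$ is the $j$th largest score. For $n\ge1$ define the \emph{Laguerre weights}
\begin{equation} \label{eq::eta}
\eta_k(n,\bS)=\frac{(1-d/dz)^{n-1}\prod_{i\ne k}(z-S_i)}{(1-d/dz)^{n-1}\prod_{i}(z-S_i)}\Bigg|_{z=\zeta_1(n,\bS)},\qquad k\in[K].
\end{equation}

\begin{proposition} \label{prop::poly}
Let $n\ge1$ and $\bS\in\R^K$.
\begin{enumerate}
\item[(a)] $\zeta_1(n,\bS)\ge\zeta_1(n-1,\bS)+1$.
\item[(b)] The weights $\eta_k=\eta_k(n,\bS)$ are positive and sum to one, and $\zeta_1(n-1,\bS+\be_k/\eta_k)=\zeta_1(n,\bS)$ for every $k$.
\item[(c)] For every positive probability vector $\by$ and every $j\in[K]$, there is a cell $k$ with $\zeta_j(n-1,\bS+\be_k/y_k)\ge\zeta_j(n,\bS)$.
\end{enumerate}
Consequently $V_n(\bS)=\zeta_1(n,\bS)$ when $\cG=\{\be_1,\dots,\be_K\}$.
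\end{proposition}

\noindent\emph{Proof of Proposition \ref{prop::poly}:}
Let $f=p_{n-1}(\cdot;\bS)$ have zeros $r_1\ge\dots\ge r_K$, and let $q_k$ be the polynomial in the numerator of (\ref{eq::eta}). This is the polynomial $q$ of Lemma \ref{lem::rankone} for $v=\be_k$. The product rule gives $\sum_kq_k=f'$, and by definition $p_n(\cdot;\bS)=f-f'$.

On $(r_1,\infty)$ the ratio $f'/f=\sum_i1/(z-r_i)$ decreases from infinity to zero. Hence $z^*=\zeta_1(n,\bS)$ is the unique point of that interval at which the ratio equals one. In particular $1/(z^*-r_1)\le1$, which is (a).

By Lemma \ref{lem::rankone}, each $q_k/f$ is positive and strictly decreasing on $(r_1,\infty)$. So $\eta_k=q_k(z^*)/f(z^*)$ is positive, and $\sum_k\eta_k=f'(z^*)/f(z^*)=1$. The polynomial $p_{n-1}(\cdot;\bS+\be_k/\eta_k)=f-q_k/\eta_k$ vanishes at $z^*$ and is positive to the right of $z^*$. This is (b).

For (c), put $f_k=p_{n-1}(\cdot;\bS+\be_k/y_k)=f-q_k/y_k$. Whatever the choice of $\by$,
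\begin{equation} \label{eq::average}
\sum_{k=1}^K y_kf_k=f-f'.
\end{equation}
By Lemma \ref{lem::rankone}, the $i$th largest zero of each $f_k$, and also that of $f-f'$, lies in $[r_i,r_{i-1}]$. Suppose that (c) fails. Choose $z<\zeta_j(n,\bS)$ which exceeds the $j$th largest zero of every $f_k$. Then $r_j<z<r_{j-1}$. Each $f_k$ has exactly $j-1$ zeros above $z$, the polynomial $f-f'$ has exactly $j$, and none of them vanishes at $z$. They are all monic, so the two sides of (\ref{eq::average}) have opposite signs at $z$, a contradiction.

The last assertion follows by induction from (b) and from (c) with $j=1$. $\square$

\medskip
The game starts from $\bS=\mathbf 0$. We write $\ell_j(K,N)=\zeta_j(N,\mathbf 0)$ for the $j$th largest zero of
\begin{equation} \label{eq::laguerre}
\Big(1-\frac{d}{dz}\Big)^Nz^K=\sum_{i=0}^{m}(-1)^i\binom Ki\binom Ni\, i!\,z^{K-i}=(-1)^m m!\,z^{K-m}L_m^{(|N-K|)}(z),
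\end{equation}
where $m=\min(K,N)$ and $L_m^{(\alpha)}$ is the generalised Laguerre polynomial. The following estimates are proved in Appendix \ref{app::zeros}.

\begin{lemma} \label{lem::zeros}
We have $\ell_1(K,N)\le(\sqrt K+\sqrt N)^2$. If $4U\le m$, then
\begin{equation*}
\ell_U(K,N)\ge K+N+2\sqrt{KN}\Big(1-5\sqrt{U/m}\Big).
\end{equation*}
\end{lemma}

\section{Sequential Problem} \label{sec::sequential}

We return to the game of Section \ref{sec::model}. Write $\by_t=\E(\bg_t\mid\mathbf{H}_t)$ for the mean detection vector in round $t$, and $C\le N$ for the total number of detections. For a policy with $\by_t\in\cP_+$ throughout, define the importance-weighted scores
\begin{equation*}
S_k=\sum_{t\le\tau}\frac{\mathbb{I}\{Y_t=k\}}{y_{kt}},\qquad k\in[K].
\end{equation*}
The event $\{t\le\tau\}$ is determined by $\mathbf{H}_t$, and $\mathbb{P}(Y_t=k\mid\mathbf{H}_t)=\lambda_{kt}y_{kt}$. Only finitely many rounds contribute, so
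\begin{equation} \label{eq::unbiased}
Reg_N(\pi,\chi,\bg)=\E\big(\bg\cdot\bS-C\big).
\end{equation}
Each detection is thus a move of the game in Section \ref{sec::perfect}.

\subsection{Case (I): Known detection probabilities} \label{sec::known}

Algorithm \ref{alg::exact} plays that game optimally. Its distribution over actions changes only when an event is detected.

\begin{algorithm}[htbp]
\caption{Minimax importance weighting (case (I))}
\label{alg::exact}
\vspace{0.1cm}
\textbf{Inputs:} Action set $\cG$ and quota $N$.

\textbf{Initialisation Phase:} Set $\bS=\mathbf 0$.

\textbf{Iterative Phase:} For $n=N,N-1,\dots,1$
\begin{itemize}
\item Find $\by\in\cP_+$ attaining $V_n(\bS)$ in (\ref{eq::V}), and a distribution on $\cG$ with mean $\by$.
\item Draw an independent action from this distribution in each round until an event is detected.
\item If the detection is in cell $k$, add $1/y_k$ to $S_k$.
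\end{itemize}
\end{algorithm}

\begin{theorem} \label{thm::exact}
For every action set $\cG$, every quota $N$ and every $\lambda_{max}\in(0,1]$,
\begin{equation*}
R_N=V_N(\mathbf 0)-N,
\end{equation*}
and Algorithm \ref{alg::exact} attains this value.
\end{theorem}

We prove the two inequalities separately.

\subsubsection{Upper bound on regret}

\noindent\emph{Proof of the upper bound in Theorem \ref{thm::exact}:}
Under Algorithm \ref{alg::exact} the quantity $V_n(\bS)$, with $n$ the unused quota, never increases. By Lemma \ref{lem::basic} the final scores satisfy
\begin{equation*}
\bg\cdot\bS+(N-C)\le V_0(\bS)+(N-C)\le V_{N-C}(\bS)\le V_N(\mathbf 0)
\end{equation*}
for every $\bg\in\cG$. By (\ref{eq::unbiased}) the regret is at most $V_N(\mathbf 0)-N$. $\square$

\subsubsection{Lower bound on regret}

A general policy need not estimate anything. It may sweep the cells in turn, or change its behaviour when nothing has been seen for some time. We describe such a policy by its \emph{guarantee vector} $\bd_n(\pi)\in[0,\infty]^{\cG}$, whose coordinate $\bg$ is $\sup_\chi Reg_n(\pi,\chi,\bg)$. The coordinates are nonnegative because the adversary may generate no events. We put $\bd_0(\pi)=\mathbf 0$.

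\begin{proposition} \label{prop::wait}
For every $n\ge0$ and every policy $\pi$ with $\bd_n(\pi)$ finite, $F_n(-\bd_n(\pi))\le n$.
\end{proposition}

The idea is that the guarantee vector converges during a long silence. A missed event looks the same as silence, so in the limit it leaves the vector unchanged. The whole cost of an event in cell $k$ must then be recovered on the occasions when it is detected, and this forces the weight $1/y_k$.

\medskip
\noindent\emph{Proof of Proposition \ref{prop::wait}:}
We use induction on $n$, the case $n=0$ being immediate. Let $n\ge1$, and run $\pi$ against the adversary whose rates are always zero. Write $\E_t$ for expectation given $\mathbf{H}_t$ in this experiment. Let $\bD_t$ be the guarantee vector, with quota $n$, of the continuation of $\pi$ after $\mathbf{H}_t$. Let $\bD^k_{t+1}$ be the guarantee vector, with quota $n-1$, of its continuation after the history $(\mathbf{H}_t,\bg_t,k)$. Thus $\bD_1=\bd_n(\pi)$.

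Put $\lambda=\lambda_{max}$. After $\mathbf{H}_t$ an adversary may use the rate vector $\mathbf 0$, or $\lambda\be_k$, for one round. It may then play almost optimally from each of the finitely many histories that can result. Doing this separately for each $\bg\in\cG$ gives the coordinatewise inequalities
\begin{align}
\bD_t&\ge\E_t(\bD_{t+1}), \label{eq::silent}\\
\bD_t&\ge\lambda(\bc_k-y_{kt}\one)+\E_t\big(\lambda g_{kt}\bD^k_{t+1}+(1-\lambda g_{kt})\bD_{t+1}\big),\qquad k\in[K]. \label{eq::probe}
\end{align}
Here $0\cdot\infty=0$. These inequalities show that $\bD_t$ is finite, and that $\bD^k_{t+1}$ is finite whenever $g_{kt}>0$.

By (\ref{eq::silent}), each coordinate of $\bD_t$ is a nonnegative supermartingale. It follows that $\bD_t$ converges almost surely to a finite limit $\bD_\infty$, with $\E(\bD_\infty)\le\bD_1$. Define
\begin{equation*}
\epsilon_t=\max_{\bg\in\cG}\E_t\big((D_{t,\bg}-D_{t+1,\bg})_+\big).
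\end{equation*}
For each $\bg$ and each $B>0$, the variable $\mathbb{I}\{D_{t,\bg}\le B\}(D_{t,\bg}-D_{t+1,\bg})_+$ is at most $B$ and tends to zero almost surely. Its expectation therefore tends to zero. Also $\mathbb{P}(D_{t,\bg}>B)\le D_{1,\bg}/B$. Hence $\epsilon_t\to0$ in probability, and so almost surely along a fixed subsequence. Fix an outcome for which both $\bD_t\to\bD_\infty$ and this convergence hold, and let $t$ run along the subsequence.

Since $0\le1-\lambda g_{kt}\le1$, we have $\E_t((1-\lambda g_{kt})\bD_{t+1})\ge(1-\lambda y_{kt})\bD_t-\epsilon_t\one$. Substituting this in (\ref{eq::probe}) and dividing by $\lambda$ gives
\begin{equation} \label{eq::forced}
y_{kt}(\bD_t+\one)\ge\bc_k+\E_t\big(g_{kt}\bD^k_{t+1}\big)-\frac{\epsilon_t}{\lambda}\one.
\end{equation}
The vector $\bc_k$ has a positive coordinate, the expectation is nonnegative, and $\bD_t$ is bounded on our outcome. So $y_{kt}$ is bounded away from zero for large $t$. In particular $\by_t\in\cP_+$.

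The vector $\bar\bD^k_t=\E_t(g_{kt}\bD^k_{t+1})/y_{kt}$ is a convex combination of finite guarantee vectors with quota $n-1$. The induction hypothesis and the convexity of $F_{n-1}$ give $F_{n-1}(-\bar\bD^k_t)\le n-1$. Dividing (\ref{eq::forced}) by $y_{kt}$ and rearranging,
\begin{equation*}
-\bD_t+\frac{\bc_k}{y_{kt}}\le-\bar\bD^k_t+\Big(1+\frac{\epsilon_t}{\lambda y_{kt}}\Big)\one.
\end{equation*}
Now use $\by_t$ in (\ref{eq::F}). By Lemma \ref{lem::basic},
\begin{equation*}
F_n(-\bD_t)\le\max_{k}F_{n-1}\Big(-\bD_t+\frac{\bc_k}{y_{kt}}\Big)\le n+\max_k\frac{\epsilon_t}{\lambda y_{kt}}.
\end{equation*}
A finite convex function is continuous, so $F_n(-\bD_\infty)\le n$ almost surely. Finally, monotonicity and Jensen's inequality give
\begin{equation*}
F_n(-\bD_1)\le F_n\big(-\E(\bD_\infty)\big)\le\E\big(F_n(-\bD_\infty)\big)\le n. \quad\square
\end{equation*}

\noindent\emph{Proof of the lower bound in Theorem \ref{thm::exact}:}
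Let $\pi$ have worst-case regret $\rho<\infty$, so that $\bd_N(\pi)\le\rho\one$. By Lemma \ref{lem::basic} and Proposition \ref{prop::wait},
\begin{equation*}
V_N(\mathbf 0)-\rho=F_N(-\rho\one)\le F_N(-\bd_N(\pi))\le N. \quad\square
\end{equation*}

\subsubsection{An explicit bound for every action set}

The recursion (\ref{eq::V}) is expensive to evaluate in general. It is therefore useful to have a simple policy and a bound that does not depend on $\cG$.

\begin{theorem} \label{thm::general}
For every $\cG$ and every $\epsilon>0$ there is a policy $\pi$, not depending on $N$, such that for all $\chi$ and $\bg$,
\begin{equation} \label{eq::anytime}
Reg_N(\pi,\chi,\bg)\le2K\Big(1+\frac1\epsilon\Big)+\epsilon\,\E(C).
\end{equation}
In particular $R_N\le2K+\sqrt{8KN}$.
\end{theorem}

The policy uses the square-root regulariser of \citet{Audibert2010} and \citet{Audibert2014}. We normalise it by an optimal design in the manner of \citet{Kiefer1960}.

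\medskip
\noindent\emph{Proof of Theorem \ref{thm::general}:}
Let $\bw\in\cP_+$ maximise $\sum_k\log w_k$. First-order optimality gives $\sum_kx_k/w_k\le K$ for every $\bx\in\cP$. Put $\beta=\epsilon/(2+2\epsilon)$ and
\begin{equation*}
\Phi(\bS)=\max_{\bx\in\cP}\bigg(\bx\cdot\bS+\frac1\beta\sum_{k=1}^K\sqrt{\frac{x_k}{w_k}}\bigg).
\end{equation*}
Then $\Phi\ge V_0$, and $\Phi(\mathbf 0)\le K/\beta$ by the Cauchy--Schwarz inequality. The maximiser $\bx$ lies in $\cP_+$, because the square root has infinite slope at zero. When the scores are $\bS$, the policy draws its action with mean $\by=(1-\beta)\bx+\beta\bw$.

By first-order optimality of $\bx$, the objective at any other point $\bx'\in\cP$ is at most
\begin{equation*}
\Phi(\bS)-\sum_{j=1}^K\frac{\big(\sqrt{x'_j}-\sqrt{x_j}\big)^2}{b_j},\qquad\text{where } b_j=2\beta\sqrt{w_jx_j}.
\end{equation*}
Since $b_k\le\beta(w_k+x_k)$, we have $y_k-b_k\ge(1-2\beta)x_k>0$. The Cauchy--Schwarz inequality gives
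\begin{equation*}
\frac{x'_k}{y_k}\le\frac{\big(\sqrt{x'_k}-\sqrt{x_k}\big)^2}{b_k}+\frac{x_k}{y_k-b_k}.
\end{equation*}
Adding the last two displays and maximising over $\bx'$, we obtain
\begin{equation*}
\Phi\Big(\bS+\frac{\be_k}{y_k}\Big)\le\Phi(\bS)+\frac{1}{1-2\beta}=\Phi(\bS)+1+\epsilon.
\end{equation*}
So the final scores satisfy $\bg\cdot\bS\le K/\beta+(1+\epsilon)C$, and (\ref{eq::anytime}) follows from (\ref{eq::unbiased}). For the last assertion take $\epsilon=\sqrt{2K/N}$. $\square$

\medskip
The bound (\ref{eq::anytime}) also applies to a campaign of fixed duration with no quota, since $N$ may exceed the number of rounds. If the expected number of detections is known to be at most $\bar C$, then $\epsilon=\sqrt{2K/\bar C}$ gives regret at most $2K+\sqrt{8K\bar C}$.

\subsection{Case (II): Unknown baseline detection probabilities} \label{sec::unknown}

In case (II) every action has the form $g_k=\omega_kx_k$, with $\bx\in[0,1]^K$ and $\sum_kx_k\le U$. We call $x_k$ the \emph{effort} in cell $k$. Conversely, every such $\bx$ is a convex combination of $0$--$1$ vectors with at most $U$ ones. The controller can therefore realise it as a mean effort by placing searchers on randomly chosen single cells.

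Algorithm \ref{alg::laguerre} divides the total effort according to the Laguerre weights, capped at one searcher per cell. It does not use the $\omega_k$. After each detection it finds the largest zero of one polynomial of degree $K$ and evaluates $K+1$ polynomials there.

\begin{algorithm}[htbp]
\caption{Laguerre policy (case (II))}
\label{alg::laguerre}
\vspace{0.1cm}
\textbf{Inputs:} Numbers of cells $K$ and searchers $U$, and quota $N$.

\textbf{Initialisation Phase:} Set $\bT=\mathbf 0$.

\textbf{Iterative Phase:} For $n=N,N-1,\dots,1$
\begin{itemize}
\item Compute $\eta_k=\eta_k(n,\bT)$ from (\ref{eq::eta}) and put $x_k=\min(1,U\eta_k)$, for $k\in[K]$.
\item Draw an independent allocation with mean effort $\bx$ in each round until an event is detected.
\item If the detection is in cell $k$ and $x_k<1$, add $1/\eta_k$ to $T_k$.
\end{itemize}
\end{algorithm}

\begin{theorem} \label{thm::laguerre}
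In case (II), for all $K$, $N$, $U$ and $\omega_1,\dots,\omega_K$,
\begin{equation*}
\ell_U(K,N)-N\le R_N\le\ell_1(K,N)-N.
\end{equation*}
The lower bound holds even if the $\omega_k$ are known, and Algorithm \ref{alg::laguerre} guarantees the upper bound without them. In particular, for one searcher,
\begin{equation*}
R_N=\ell_1(K,N)-N.
\end{equation*}
If $4U\le m=\min(K,N)$, then
\begin{equation*}
K+2\sqrt{KN}\Big(1-5\sqrt{U/m}\Big)\le R_N\le K+2\sqrt{KN}.
\end{equation*}
\end{theorem}

\noindent\emph{Proof of Theorem \ref{thm::laguerre}:}
For the upper bound, let $B_k$ count the detections made in cell $k$ while $x_k=1$, and let $B=\sum_kB_k$. Consider $\zeta_1(n,\bT)+B$, where $n$ is the unused quota. A detection with $x_k<1$ leaves it unchanged, by Proposition \ref{prop::poly}(b). A detection with $x_k=1$ does not increase it, by Proposition \ref{prop::poly}(a). Using part (a) again at the end of play,
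\begin{equation*}
\max_kT_k+(N-C)+B\le\zeta_1(N-C,\bT)+B\le\ell_1(K,N).
\end{equation*}
A detection in cell $k$ adds $1/x_k$ to $\omega_kS_k$, so $\omega_kS_k=T_k/U+B_k$. Every action has effort at most one in each cell and at most $U$ in total. Hence $\bg\cdot\bS\le\max_kT_k+B$ for all $\bg\in\cG$, and (\ref{eq::unbiased}) gives the bound.

For the lower bound it is enough, by Theorem \ref{thm::exact}, to give a strategy for the opponent in the game of Section \ref{sec::perfect}. The opponent keeps an auxiliary vector $\bT$, initially zero. Suppose that $n$ moves remain and the controller announces $y_k=\omega_kx_k$. The opponent puts $\hat x_k=x_k/\sum_ix_i$ and uses Proposition \ref{prop::poly}(c) to pick a cell $k$ with
\begin{equation*}
\zeta_U(n-1,\bT+\be_k/\hat x_k)\ge\zeta_U(n,\bT).
\end{equation*}
It then adds $1/\hat x_k$ to $T_k$. Since $1/\hat x_k\le U/x_k$, we always have $\omega_kS_k\ge T_k/U$. After $N$ moves the $U$th largest entry of $\bT$ is at least $\ell_U(K,N)$. The action which places one searcher on each of the $U$ cells with the largest $T_k$ therefore has $\bg\cdot\bS\ge\ell_U(K,N)$.

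The last assertion follows from Lemma \ref{lem::zeros}. $\square$

\medskip
With one searcher, the game is a classical adversarial bandit. In that problem an adaptive and possibly randomised adversary chooses a vector of binary rewards in each of finitely many rounds. The learner pulls one arm and sees only its reward.

\begin{corollary} \label{cor::bandit}
Suppose that the $K$-armed bandit with binary rewards is stopped at the learner's $N$th success, and that the adversary chooses the number of rounds without disclosing it. Then the minimax pseudo-regret is $\ell_1(K,N)-N$. More generally, for $\bd\in\R^K$, some policy guarantees regret at most $d_k$ relative to each arm $k$ if and only if
\begin{equation*}
\Big(1-\frac d{dz}\Big)^N\prod_{k=1}^K(z+d_k)
\end{equation*}
has no zero greater than $N$.
\end{corollary}

\noindent\emph{Proof of Corollary \ref{cor::bandit}:}
The condition reads $\zeta_1(N,-\bd)\le N$. Take $\cG=\{\be_1,\dots,\be_K\}$, so that $F_N=V_N=\zeta_1(N,\cdot)$. The adversaries of Section \ref{sec::model} are among those allowed, so necessity follows from Proposition \ref{prop::wait} and monotonicity.

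For sufficiency, pull arms with probabilities $\eta_k(n,\bS-\bd)$, where $\bS$ is the current score vector and $n$ is the unused quota. By Proposition \ref{prop::poly}(a) and (b), the final scores satisfy $S_k-d_k\le\zeta_1(N,-\bd)-(N-C)\le C$. Identity (\ref{eq::unbiased}) still holds when several arms are rewarded in the same round, because only one is observed. This proves sufficiency. The first assertion is the case of equal $d_k$. $\square$

\medskip
The formula is not confined to searchers who attend to one cell at a time. Consider a sensor array with $M$ elements. Each cell $k$ has a known steering vector $v_k\in\mathbb{C}^M$ with $0<\|v_k\|\le1$. An action is any unit vector $u\in\mathbb{C}^M$, and it detects an event in cell $k$ with probability $|u^*v_k|^2$. Policies choose finitely supported distributions as before, and regret is measured against the best unit vector.

\begin{corollary} \label{cor::array}
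For any number of cells, the minimax regret of the array is at most $\ell_1(M,N)-N$. Equality holds if some $M$ of the steering vectors are mutually orthogonal.
\end{corollary}

\noindent\emph{Proof of Corollary \ref{cor::array}:}
Keep an $M\times M$ Hermitian matrix $A$, initially zero. With $n$ detections remaining, write $A=\sum_iT_iu_iu_i^*$ in an orthonormal eigenbasis and play $u_i$ with probability $\eta_i(n,\bT)$. The mean detection probability in cell $k$ is $y_k=\sum_i\eta_i|u_i^*v_k|^2>0$. On a detection there, add $v_kv_k^*/y_k$ to $A$.

Let $f$, $q_i$ and $z^*$ be as in the proof of Proposition \ref{prop::poly}, for the scores $\bT$. For $v=v_k$ the polynomial of Lemma \ref{lem::rankone} is $q=\sum_i|u_i^*v_k|^2q_i$. So $q/f$ is strictly decreasing beyond the largest zero of $f$, and it equals $y_k$ at $z^*$. The largest zero of $p_{n-1}(\cdot;A+v_kv_k^*/y_k)=f-q/y_k$ is therefore still $z^*$. By Proposition \ref{prop::poly}(a), the largest eigenvalue of the final matrix is at most $\ell_1(M,N)-(N-C)$. The action $u$ has $\bg\cdot\bS=u^*Au$, so (\ref{eq::unbiased}) gives the upper bound.

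For equality, let events occur only in $M$ cells with orthogonal steering vectors. On these cells the detection vectors of the array form the convex hull of the $M$ vectors $\|v_k\|^2\be_k$. This is the one-searcher problem, and the lower bound of Theorem \ref{thm::laguerre} applies. $\square$

\section{Numerical Illustration} \label{sec::numerics}

Substituting $z=N+r$ in (\ref{eq::laguerre}) shows that, for one searcher and $K=2,3,4$, the minimax regret is the largest zero of
\begin{equation*}
r^2-N,\qquad r^3-3Nr-2N,\qquad r^4-6Nr^2-8Nr+3N^2-6N,
\end{equation*}
respectively. Table \ref{tab::values} gives some values. The largest zero of (\ref{eq::laguerre}) is symmetric in $K$ and $N$, so we also have $R_1=K-1$ and $R_2=K+\sqrt K-2$ for every $K$.

\begin{table}[htbp]
\centering
\begin{tabular}{rrrrr}
\hline
 & $N=1$ & $N=2$ & $N=10$ & $N=100$\\
\hline
$K=2$ & 1.00 & 1.41 & 3.16 & 10.00\\
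$K=3$ & 2.00 & 2.73 & 5.78 & 17.64\\
$K=4$ & 3.00 & 4.00 & 8.14 & 24.14\\
\hline
\end{tabular}
\caption{Minimax regret for one searcher, to two decimal places.}
\label{tab::values}
\end{table}

For two cells the optimal policy is also simple. With $n$ detections remaining and $\delta=(T_1-T_2)/2$, the searcher watches the first cell with probability
\begin{equation*}
\eta_1=\frac12+\frac{\delta}{2\big(1+\sqrt{\delta^2+n}\big)}.
\end{equation*}
When $N=2$ she divides her effort evenly until the first detection, and then gives a share $1/\sqrt2$ to the cell where it occurred. Wherever the second detection falls, the larger score ends at $2+\sqrt2$.

\section{Discussion} \label{sec::discussion}

We have shown that surveillance with filtered feedback, against intruders who can adapt and wait, has exactly the value of a deterministic game. Importance weighting is usually adopted as a convenient estimator. Here it is optimal for every action set and every quota. For one searcher the value is given by a Laguerre zero, and ignorance of the baseline detection probabilities costs nothing.

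The exact results depend on the form of the game. The lower bound needs an adversary who sees past deployments and detections, and who may prolong the campaign. Against stationary or oblivious intruders, or with a known deadline, our upper bounds remain valid but need not be tight. The upper bounds need the controller to react between events, so they do not directly cover rounds that contain many events.

Three questions remain. First, for $1<U<K$ we have an exact recursion and two-sided bounds, but no closed form. Second, Theorems \ref{thm::general} and \ref{thm::laguerre} show that, for large $K$ and $N$, the worst action set on $K$ cells has regret between about $K+2\sqrt{KN}$ and $2K+\sqrt{8KN}$. We do not know whether a single searcher is the worst case. Third, the exact policy for heterogeneous searchers is defined through an NP-hard integer program, and it would be useful to identify further action sets for which (\ref{eq::V}) can be solved efficiently.

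\appendix

\section{Lemma \ref{lem::basic} Proof: Properties of the value} \label{app::basic}

Finiteness, monotonicity, the translation identity and the bound $F_n\ge F_0$ all pass from $n-1$ to $n$ directly through (\ref{eq::F}). Suppose that $F_{n-1}$ is convex. It is also nondecreasing, and $\bc_k\ge\mathbf 0$, so $F_{n-1}(\mathbf{s}+\bc_k/y_k)$ is jointly convex in $(\mathbf{s},\by)$. Taking the maximum over $k$, and then the infimum over the convex set $\cP_+$, preserves convexity.

The function minimised in (\ref{eq::F}) is continuous on $\cP_+$. It is at least $F_0(\mathbf{s}+\bc_k/y_k)$, which tends to infinity as $y_k\to0$ because $\bc_k\ne\mathbf 0$. Since $\cP$ is compact, the infimum is attained.

Now let $\bS\ge\mathbf 0$ and $\by\in\cP_+$. If $\bS=\mathbf 0$, then $V_0(\be_k/y_k)=\max_{\bg}g_k/y_k\ge1$ for every $k$. Otherwise let $\bg$ attain $V_0(\bS)$. Since $\bg\cdot\bS\ge\by\cdot\bS$, some cell $k$ has $g_k\ge y_k$, and for that cell $V_0(\bS+\be_k/y_k)\ge V_0(\bS)+1$. Thus $V_1\ge V_0+1$ on nonnegative scores. Applying the recursion (\ref{eq::V}) to both sides $n-1$ times gives $V_n\ge V_{n-1}+1$. $\square$

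\section{Lemma \ref{lem::rankone} Proof: Rank-one updates} \label{app::rankone}

Let $\mathbb{H}$ be the open upper half-plane. Suppose that a nonconstant complex polynomial $h$ has zeros $\mu_i$, none of them in $\mathbb{H}$. Then $h'/h=\sum_i1/(z-\mu_i)$ has negative imaginary part on $\mathbb{H}$, so $h-h'$ has no zero there either.

For every complex $s$ we have $\det(zI-A-s\,vv^*)=\det(zI-A)-s\,v^*\mathrm{adj}(zI-A)v$. Applying $(1-d/dz)^n$ gives the stated identity. An eigenvalue of $A+s\,vv^*$ with unit eigenvector $u$ equals $u^*Au+s|u^*v|^2$, so it lies outside $\mathbb{H}$ when $\mathrm{Im}\,s\le0$. By the first paragraph, $f-sq$ has no zero in $\mathbb{H}$ for any such $s$.

Taking $s=0$ shows that the real polynomial $f$ has only real zeros. Next, $\mathrm{Im}(q/f)\le0$ on $\mathbb{H}$. Indeed, if this failed at a point $z$, then $s=f(z)/q(z)$ would have negative imaginary part and $f-sq$ would vanish at $z$.

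The rational function $q/f$ has real coefficients and real poles. Near a pole $r$ of order $j$ it is asymptotic to $a(z-r)^{-j}$, with $a$ real and nonzero. The sign condition requires $a\sin(j\theta)\ge0$ for all $\theta\in(0,\pi)$, so $j=1$ and $a>0$. Since $\deg q<\deg f$, partial fractions give $q/f=\sum_ia_i/(z-r_i)$ with $a_i\ge0$. The coefficient of $z^{K-1}$ in $q$ is $\|v\|^2$, and it equals $\sum_ia_i$.

Finally, $f(z)(1-\sum_ib_i/(z-r_i))$ is the characteristic polynomial of $\mathrm{diag}(r_1,\dots,r_K)+\xi\xi^T$, where $\xi_i=\sqrt{b_i}$. The last assertion is the interlacing of eigenvalues under a positive semidefinite perturbation of rank at most one. $\square$

\section{Lemma \ref{lem::zeros} Proof: Location of the Laguerre zeros} \label{app::zeros}

The monic Laguerre polynomials with parameter $\alpha$ satisfy the recurrence
\begin{equation*}
Q_{i+1}(z)=(z-2i-\alpha-1)Q_i(z)-i(i+\alpha)Q_{i-1}(z)
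\end{equation*}
\citep[Section 5.1]{Szego1975}. Take $\alpha=|N-K|$ and reverse the order of the indices. The $m$ positive zeros of (\ref{eq::laguerre}) are then the eigenvalues of the symmetric tridiagonal $m\times m$ matrix $J$ with
\begin{equation*}
J_{ii}=K+N-2i+1,\qquad J_{i,i+1}=\sqrt{(K-i)(N-i)}.
\end{equation*}
Its entries are nonnegative and its row sums are at most $K+N+2\sqrt{KN}$, which gives the upper bound.

Suppose that $4U\le m$, and put $b=\lceil\sqrt{m/U}\rceil$ and $L=U(b+1)$. Then
\begin{equation*}
L\le\sqrt{Um}+2U\le2\sqrt{Um}\le m.
\end{equation*}
Among the first $L$ indices choose $U$ blocks of $b$ consecutive indices, with one index between neighbouring blocks. The indicator vectors of the blocks are mutually orthogonal, both in the usual inner product and with respect to $J$. The Rayleigh quotient of each is at least
\begin{equation*}
K+N-2L+2\Big(1-\frac1b\Big)\Big(1-\frac Lm\Big)\sqrt{KN}\ \ge\ K+N+2\sqrt{KN}\Big(1-\frac1b-\frac{2L}m\Big),
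\end{equation*}
where we used $m\le\sqrt{KN}$. The same bound holds on their span, which has dimension $U$. Since $1/b+2L/m\le5\sqrt{U/m}$, the Courant--Fischer theorem gives the lower bound. $\square$

\end{document}
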